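# The best linear rate of a decomposition method for convex–concave problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor corrector proximal multiplier method of Chen and Teboulle can be written for any convex–concave function $L(u,y)$, and it uses $L$ only through the sections $L(\cdot,y)$ and $L(u,\cdot)$. We ask how fast any such method can converge when the dimensions are fixed, each call returns an entire section, and all other computation is free. Let $d$ be the smaller of the two dimensions. For $G$-Lipschitz functions on Euclidean balls of radius $R$, we prove that the best worst-case duality gap of a deterministic method after $N\ge d$ calls is $GRd^{-1/2}e^{-N/d}$, up to absolute constants in the factor and in the exponent. For strongly convex–strongly concave functions with Lipschitz gradient and condition number $\kappa\ge6$, we determine the best exponent of linear convergence, $1/\min(d,\kappa)$, up to a logarithmic factor and with randomization allowed. In particular, no decomposition method is superlinear on this class. The hard functions are nonlinear in both variables.

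*AMS Subject Classification:* 90C25, 90C47, 90C60.

*Key words:* Saddle functions; Proximal methods; Decomposition; Rate of convergence; Oracle complexity

## 1. Introduction

This paper studies the speed of convergence that is lost when a saddle point problem is solved one variable at a time.

Let $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex in $u$ and concave in $y$, and consider

$$\text{(S)}\qquad \min_{u\in U}\max_{y\in Y}L(u,y),$$

where $U$ and $Y$ are closed convex sets. Rockafellar's proximal method of multipliers [9, 10] takes proximal steps in $u$ and $y$ jointly. Under an error bound, it converges superlinearly when the step sizes tend to infinity.

For the Lagrangian of $\min\{f(x)+g(z):Ax=z\}$, Chen and Teboulle [2] replaced the joint step by three partial ones: a dual predictor, a primal step and a dual corrector. Their method, PCPM, converges linearly under the same error bound. They point out that the superlinear rate does not carry over, because its step sizes are bounded [2, Remark 4.1]. Tseng [11] extended the scheme to a class of variational inequalities.

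In the form [2, (2.14)–(2.17)], the PCPM mentions nothing but $L$, and each of its steps optimizes a section of $L$ plus a quadratic. This suggests the following question. *Is the superlinear rate lost through this particular choice of steps, or through decomposition itself? What is the best rate that can be obtained from sections?*

Standard lower bounds do not answer it. The bounds of Nemirovski and Yudin [7] concern local oracles, whereas a section is global information. The bounds in [4, 8, 15] come from functions $f(u)+\langle u,Ay\rangle-g(y)$. Such a function is determined by $d+2$ sections, where

$$d=\min(n,m).$$

Likewise, finitely many sections determine the Lagrangian considered in [2]. The question therefore concerns general saddle functions, and numbers of calls much larger than $d$.

We show that exact solution of the subproblems makes the larger variable free, and gains no more than that. For deterministic methods on Lipschitz problems, a cutting plane method in the smaller variable has the best linear rate, up to a constant in the exponent. On smooth, strongly convex–strongly concave problems, the better of that method and the PCPM is optimal up to a logarithm in the exponent, even among randomized methods.

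Section 2 defines the methods and the problem classes. Section 3 gives the upper bounds, which adapt known arguments. The lower bounds, which are the main results, are proved in Section 4. Section 5 compares them with earlier work. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $B_R$ is the closed ball of radius $R$ about the origin, and $c,C$ are positive absolute constants that may change from line to line.

## 2. Decomposition methods

A *call* either names a point $u\in\mathbb R^n$ and returns the whole function $L(u,\cdot)$, or names a point $y\in\mathbb R^m$ and returns the whole function $L(\cdot,y)$. A *decomposition method* chooses each call from the earlier answers, and after $N$ calls it proposes a point $w^N=(u^N,y^N)\in U\times Y$.

The rules of the method are arbitrary, and may use the dimensions and the constants below. A *randomized* method may also use a random seed; its rules are then assumed measurable. One call suffices to compute partial subgradients, best responses and partial proximal steps with any center and any regularizer.

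We consider two classes of problems.

**Assumption A.** $L$ is $G$-Lipschitz in each variable, and $U$ and $Y$ are the balls of radius $R$.

For this class the error is the duality gap

$$\operatorname{gap}(u,y)=\max_{y'\in B_R}L(u,y')-\min_{u'\in B_R}L(u',y).$$

**Assumption B.** $U=\mathbb R^n$, $Y=\mathbb R^m$, and $\nabla L$ is $M$-Lipschitz. The function $L$ is $\mu$-strongly convex in $u$ and $\mu$-strongly concave in $y$, and its saddle point $w^*=(u^*,y^*)$ lies in $B_R\times B_R$.

For this class the error is $\|w-w^*\|$, and we write

$$\kappa=M/\mu,\qquad \nu=\min(d,\kappa).$$

Assumption B implies the error bound used in [2, 10], with modulus $1/\mu$.

Two decomposition methods will be needed.

**Algorithm I** (PCPM [2]). Start from $w_0=(u_0,y_0)=0$ and compute

$$\begin{aligned}
p_{k+1}&=\arg\max_{y\in Y}\{L(u_k,y)-\|y-y_k\|^2/(2\lambda)\},\\
u_{k+1}&=\arg\min_{u\in U}\{L(u,p_{k+1})+\|u-u_k\|^2/(2\lambda)\},\\
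y_{k+1}&=\arg\max_{y\in Y}\{L(u_{k+1},y)-\|y-y_k\|^2/(2\lambda)\}.
\end{aligned}$$

A corrector and the next predictor use the same section, so $T$ iterations need $2T+1$ calls.

The second method is the center of gravity method [7], with a dual solution recovered as in [6]. Exchanging the players if necessary, suppose that $n=d$.

**Algorithm II.** Let $Z_0=B_{2R}$. For $i=1,\dots,T$, perform the following steps.

*Step 1.* Let $u_i$ be the centroid of $Z_{i-1}$, and let $y_i$ maximize $L(u_i,\cdot)$ on $B_R$.

*Step 2.* Put $F_i(u)=L(u,y_i)+G(\|u\|-R)_+$, choose $g_i\in\partial F_i(u_i)$, and set

$$Z_i=\{u\in Z_{i-1}:\langle g_i,u-u_i\rangle\le0\}.$$

Return the projection $\hat u$ onto $B_R$ of a point $u_i$ with least $F_i(u_i)$. Return also $\hat y=\sum\theta_iy_i$, where the probability vector $\theta$ maximizes $\min_{B_R}\sum\theta_iF_i$. This takes $2T$ calls.

## 3. Convergence of the two algorithms

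The first estimate is the argument of [2, Proposition 3.1], written for a general $L$. Define

$$\begin{aligned}
\sigma_k&=\|u_{k+1}-u_k\|^2+\|y_{k+1}-p_{k+1}\|^2+\|p_{k+1}-y_k\|^2,\\
D_k&=L(u_{k+1},y_{k+1})-L(u_{k+1},p_{k+1})-L(u_k,y_{k+1})+L(u_k,p_{k+1}).
\end{aligned}$$

**Lemma 3.1.** *For all $w=(u,y)\in U\times Y$, Algorithm I satisfies*

$$2\lambda[L(u_{k+1},y)-L(u,p_{k+1})]\le\|w_k-w\|^2-\|w_{k+1}-w\|^2-\sigma_k+2\lambda D_k. \tag{3.1}$$

**Proof.** If $x^+$ is the proximal point of a closed proper convex function $F$ at $x$, then by [2, Lemma 3.1(i)],

$$2\lambda[F(x^+)-F(z)]\le\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2\quad\forall z.$$

Apply this to the three steps, with $z=y_{k+1}$, $z=u$ and $z=y$ respectively, and add. □

**Proposition 3.1.** (i) *Under Assumption A, with $\lambda=R/(G\sqrt T)$, the average of the points $(u_k,p_k)$, $1\le k\le T$, has gap at most $3GR/\sqrt T$.*

(ii) *Under Assumption B, with $\lambda=1/(2M)$,*

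$$(1+1/(4\kappa))\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2.$$

**Proof.** In case (i), $D_k\le2G\|u_{k+1}-u_k\|$, so $2\lambda D_k-\sigma_k\le4\lambda^2G^2$. Summing (3.1) and using Jensen's inequality bounds the gap by $R^2/(\lambda T)+2\lambda G^2$.

In case (ii), $D_k\le M\|u_{k+1}-u_k\|\|y_{k+1}-p_{k+1}\|$, so $2\lambda D_k\le\sigma_k/2$. Then (3.1) at $w^*$ gives

$$\|w_k-w^*\|^2-\|w_{k+1}-w^*\|^2\ge\frac{\|u_{k+1}-u^*\|^2+\|p_{k+1}-y^*\|^2}{2\kappa}+\frac{\|y_{k+1}-p_{k+1}\|^2}{2}.$$

The right-hand side is at least $\|w_{k+1}-w^*\|^2/(4\kappa)$. □

**Proposition 3.2.** *Under Assumption A, if $T\ge12d$, Algorithm II satisfies*

$$\operatorname{gap}(\hat u,\hat y)\le2GRd^{-1/2}e^{-T/(5d)}.$$

**Proof.** Let $x$ minimize $\max_iF_i$ on $B_R$, with value $v$, and put $\Delta=\min_iF_i(u_i)-v$. The Lipschitz condition gives $\max_{B_R}L(\hat u,\cdot)\le\min_iF_i(u_i)$. Concavity and the minimax theorem give $\min_{B_R}L(\cdot,\hat y)\ge v$. Hence the gap is at most $\Delta$, and we may assume $\Delta>0$. Since $\langle g_i,x-u_i\rangle\le-\Delta$, every $g_i$ is nonzero.

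Let $\delta=\min(\Delta/(2G),R/\sqrt d)$. Let $H$ be the matrix whose rows are the $T$ vectors $g_i/(2G)$ and the $d$ coordinate vectors. All its rows have norm at most one. The set $P=\{z:\|Hz\|_\infty\le\delta\}$ satisfies $x+P\subset Z_T$.

By Vaaler's theorem [12], every central section of a unit cube has volume at least one in its own dimension. Therefore

$$\operatorname{vol}P\ge(2\delta)^d\det(H^{\mathrm T}H)^{-1/2}\ge(2\delta)^d(1+T/d)^{-d/2}.$$

By Grünbaum's theorem [3], a cut through the centroid of a convex body keeps at most the fraction $1-1/e$ of its volume. Thus

$$\operatorname{vol}Z_T\le(1-1/e)^T(2R)^d(2\pi e/d)^{d/2}.$$

With $t=T/d\ge12$, these estimates give

$$\delta\sqrt d/R\le\sqrt{2\pi e(1+t)}\,(1-1/e)^t\le e^{-t/5}<1.$$

Hence $\delta=\Delta/(2G)$, and the result follows. □

**Remark 3.1.** This proof uses the Lipschitz condition only on $B_{2R}\times B_R$. Under Assumption B it therefore applies with $G=4MR$, and moreover $\operatorname{gap}(w)\ge\frac\mu2\|w-w^*\|^2$. One of the two algorithms thus achieves

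$$\|w^N-w^*\|\le C\sqrt\kappa\,R\,e^{-cN/\nu}. \tag{3.2}$$

## 4. Limits on the rate of convergence

Both lower bounds hide a smaller problem near the solution of a larger one, and repeat this at successive scales. The idea comes from Nemirovski and Yudin [7]. Here the smaller problem must be invisible on the whole of every earlier section, and its insertion must preserve both convexity and concavity.

### 4.1. Smooth problems and randomized methods

We begin with a single scale. The conditioning argument follows the idea used by Braverman, Hazan, Simchowitz and Woodworth [1] for Wishart matrices.

**Lemma 4.1.** *Let $\kappa\ge6$. There exist $\alpha\in[6/\kappa,1]$, $\zeta\in(0,1]$ and an integer $k\ge1$ satisfying*

$$\alpha\ge c/\nu,\qquad\zeta\ge c/\sqrt\nu,\qquad k\ge c\nu,$$

*and a random pair $(A,e)$ with the following properties. The $d\times d$ matrix $A$ is skew-symmetric, $\|A\|\le1$, and $e$ is a unit vector. If $x_1$ is fixed and each $x_{i+1}$ is a measurable function of $e,Ax_1,\dots,Ax_i$, then with probability at least $1/2$,*

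$$\|x_i-\xi\|\ge\zeta\quad(1\le i\le k),\qquad\text{where }\ \xi=\alpha(\alpha I+A)^{-1}e.$$

**Proof.** Let $s=\lfloor\nu/3600\rfloor$. If $s<60$, take $A=0$, $\alpha=\zeta=k=1$, and $e=\pm e_1$ with a random sign. Then $\xi=e$, and $x_1$ is at distance at least one from one of its two possible values.

Suppose that $s\ge60$, and set

$$\alpha=1/(600s),\qquad\zeta=(80s)^{-1/2},\qquad k=\lfloor s/60\rfloor,\qquad e=e_1.$$

Let $X$ be an $(s-2)\times s$ matrix with independent standard Gaussian entries. On the first $2s-2$ coordinates put

$$A=\frac1{20\sqrt s}\begin{pmatrix}0&-X^{\mathrm T}\\X&0\end{pmatrix},$$

and extend it by zero. Since $\mathbb E\|X\|\le2\sqrt s$ [13], we have $\|A\|>1$ with probability at most $1/10$. In that event we replace $A$ by zero and count a failure. It suffices to analyze the matrix without this replacement.

Let $z\in\mathbb R^s$ be the projection of $e$ onto $\ker X$, which is a uniformly distributed plane. Then

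$$\Pr(\|z\|^2\le t)=1-(1-t)^{(s-2)/2}\le st/2.$$

Thus $\|z\|\ge4\zeta$, except with probability at most $1/10$.

The inverse Wishart formula [5] gives $\mathbb E(XX^{\mathrm T})^{-1}=I$. By rotation invariance, $\mathbb E\langle e,(X^{\mathrm T}X)^+e\rangle\le1$, where $+$ denotes the pseudoinverse. Except with probability at most $1/10$, we therefore have

$$\|\xi-(z,0)\|^2\le400s\alpha^2\langle e,(X^{\mathrm T}X)^+e\rangle\le4000s\alpha^2\le\zeta^2.$$

The products $Ax_1,\dots,Ax_k$ require $2k$ products with $X$ or $X^{\mathrm T}$. We answer these by revealing $X$ on a subspace $V_j$ and $X^{\mathrm T}$ on a subspace $W_j$, both of dimension $j$. Let $X_j$ be the block of $X$ from $V_j^\perp$ to $W_j^\perp$, and let $z_j$ be the projection of $z$ onto $V_j^\perp$. We maintain two properties: $X_j$ is standard Gaussian given what has been revealed, and $X_jz_j=0$.

For a product $Xa$, choose a unit vector $v\perp V_j$ with $a\in V_j+\mathbb Rv$. Reveal $Xv$, let $v'$ be the direction of $X_jv$, and reveal $X^{\mathrm T}v'$. For a product $X^{\mathrm T}a$, proceed symmetrically: choose $v'\perp W_j$ first, and let $v$ be the direction of $X_j^{\mathrm T}v'$. In both cases adjoin $v$ to $V_j$ and $v'$ to $W_j$.

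The remaining block is again standard Gaussian, by rotation invariance. The identity $X_{j+1}z_{j+1}=0$ holds in the first case because $X_jv$ is parallel to $v'$. It holds in the second case because $\langle z,v\rangle=0$.

In the first case $v$ is chosen independently of $X_j$, and $z_j\in\ker X_j$. Hence $\langle z,v\rangle^2/\|z\|^2$ is at most the squared length of the projection of $v$ onto $\ker X_j$, whose expectation is $2/(s-j)$. Summing over the steps,

$$\mathbb E\,\frac{\|z-z_{2k}\|^2}{\|z\|^2}\le\frac{4k}{s-2k}\le\frac3{40}.$$

Except with probability at most $1/10$, it follows that $\operatorname{dist}(z,V_{2k})\ge\|z\|/2$.

The first $s$ coordinates of each $x_i$ form a vector of $V_{2k}$. Outside the four exceptional events, $\|x_i-\xi\|\ge2\zeta-\zeta=\zeta$. □

**Theorem 4.1.** *Let $n,m\ge1$ and $\kappa\ge6$. For every decomposition method, deterministic or randomized, there is a function satisfying Assumption B on which, with probability at least $1/2$,*

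$$\|w^N-w^*\|\ge R\,(2\nu)^{-C(1+N/\nu)}\qquad\text{for all }N\ge0. \tag{4.1}$$

**Proof.** We take $M=3$ by scaling. We also take $n=m=d$, since additional coordinates can be given known, separate quadratic terms. Let $\alpha,\zeta,k$ be as in Lemma 4.1, and let $(A_t,e_t,\xi_t)$, $t\ge1$, be independent copies of $(A,e,\xi)$. Write

$$Q_{a,A}(u,y)=\tfrac a2(\|u\|^2-\|y\|^2)+\langle u,Ay\rangle.$$

We construct functions $L_t$, points $b_t\in\mathbb R^d$ and radii $r_t$ such that

$$L_t(w)=Q_{\alpha,A_t}(w-(b_t,b_t))\quad\text{whenever }\|w-(b_t,b_t)\|\le r_t. \tag{4.2}$$

We start with $A_0=0$, $b_0=0$, $r_0=R$ and $L_0=Q_{\alpha,0}$.

Fix a smooth radial function $\chi$, equal to one on $B_{1/2}$ and to zero outside $B_1$, with a profile independent of $d$. By the product rule there is an absolute $\theta\in(0,1/4]$ such that

$$\|\nabla^2[\chi(v/r)P(v)]\|\le a/4 \tag{4.3}$$

whenever $P$ is a quadratic form with $\|\nabla^2P\|\le\theta a$, or a linear form of norm at most $\theta ar$.

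Join $Q_{\alpha,A_{t-1}}$ to $Q_{\alpha,A_t}$ by a sequence of forms $P_j=Q_{a_j,H_j}$, $0\le j\le J$, in three stages. First increase $a_j$ to one, by factors of at most $1+\theta$. Then move $H_j$ from $A_{t-1}$ to $A_t$ in $\lceil2/\theta\rceil$ equal steps. Finally decrease $a_j$ to $\alpha$, by factors of at least $1-\theta$. This gives

$$\|\nabla^2(P_j-P_{j-1})\|\le\theta a_{j-1},\qquad J\le C\log(2/\alpha),$$

with $J$ and the $a_j$ independent of the matrices.

Put $r=r_{t-1}$, $h=\theta2^{-J-3}r$ and $v=(v_u,v_y)=w-(b_{t-1},b_{t-1})$. Let $P_{J+1}(v)=P_J(v)-\alpha h\langle e_t,v_u-v_y\rangle$, and define

$$L_t(w)=L_{t-1}(w)+\sum_{j=1}^{J+1}\chi(2^jv/r)\,(P_j-P_{j-1})(v). \tag{4.4}$$

The cutoffs vary on disjoint open annuli. On the $j$th annulus, (4.3) shows that $\nabla^2L_t$ is within $a_{j-1}/4$ of $\nabla^2P_{j-1}$. By induction, $L_t$ is $(\alpha/2)$-strongly convex–strongly concave and $\|\nabla^2L_t\|\le3$.

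For $\|v\|\le2^{-J-2}r$ we have $L_t=P_{J+1}$. This polynomial has the saddle point $(h\xi_t,h\xi_t)$, with value zero, and $\|\xi_t\|\le1$. Hence (4.2) holds with

$$b_t=b_{t-1}+h\xi_t,\qquad r_t=h\zeta=Rq^t,\qquad q=\theta\zeta2^{-J-3}\ge(2\nu)^{-C}.$$

The ball in (4.2) lies within distance $r_{t-1}/4$ of the preceding center, and all later modifications are supported in it. Since the Hessians are uniformly bounded, the functions $L_t$ and their gradients converge uniformly. The limit $L$ satisfies Assumption B, with $w^*=\lim(b_t,b_t)$ and $\|u^*-b_t\|\le r_t/2$. Moreover, $L$ and $L_t$ have the same sections at every point $x$ with $\|x-b_t\|\ge r_t$.

List the points produced by the method as $x_1,x_2,\dots$, alternating the proposals $u^0,u^1,\dots$ with the points named in its calls. Thus $u^N=x_{2N+1}$. Put $\tau_0=1$, and for $t\ge1$ let $\tau_t$ be the first index with $\|x_i-b_t\|<r_t$, or $\infty$ if there is none. The sequence $\tau_t$ is nondecreasing. Up to the point with index $\tau_t$, the run on $L$ agrees with the run on $L_t$. In particular, $\tau_t$ depends only on the seed and the first $t$ random pairs.

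Condition on the seed and the first $t-1$ pairs, and suppose $\tau_{t-1}<\infty$. This fixes the point with index $\tau_{t-1}$. By (4.4) and skew-symmetry, either section of $L_t$ at $x$ is then determined by $e_t$ and $A_t(x-b_{t-1})$. Apply Lemma 4.1 to the points $(x_i-b_{t-1})/h$, $i\ge\tau_{t-1}$, of the run on $L_t$. It shows that $\tau_t\ge\tau_{t-1}+k$ with conditional probability at least $1/2$. We also count $\tau_{t-1}=\infty$ as a success.

By comparison with a binomial variable and Hoeffding's inequality, $\Pr(\tau_t\le kt/4)\le e^{-t/8}$. Since $\sum_{t\ge24}e^{-t/8}<1/2$, with probability at least $1/2$ we have $\tau_t>kt/4$ for all $t\ge24$.

On this event, take $t=24+\lceil4(2N+1)/k\rceil$. Then $\|u^N-b_t\|\ge r_t$, so $\|u^N-u^*\|\ge Rq^t/2$, which gives (4.1). By Fubini's theorem, some fixed choice of all the pairs gives probability at least $1/2$ over the seed alone. □

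### 4.2. Lipschitz problems

The logarithm in the exponent of (4.1) arises because each scale is smaller than the preceding one by a power of $\nu$. We now build a nonsmooth problem in which an absolute factor between scales costs a number of calls proportional to $d$.

Assume $d\ge128$, and set

$$k=\lfloor d/128\rfloor,\qquad\eta=2^{-8},\qquad\beta=2^{-14}.$$

For $x\in\mathbb R^d$, subscripts now denote coordinates and $\bar x$ denotes their mean. Define

$$\rho_0(x)=\min\{1-\max_jx_j,\ 1-64\bar x\},\qquad\rho(x)=\min\{\rho_0(x),\ \min_jx_j\},$$

and let $K=\{x:\rho(x)\ge0\}$. Then $\rho\le1/64$ everywhere, and $K\subset[0,1]^d\cap B_{\sqrt d/8}$.

A *block* is a sequence $I=(j_1,\dots,j_k)$ of coordinate indices, with repetitions allowed. Let $j_0$ be the least index not in $I$. Let $b(I)$ have coordinate $1/2$ at the indices in $I$, coordinate $0$ at $j_0$, and coordinate $\eta$ elsewhere. Put

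$$h_I(x)=\frac14-\frac{x_{j_0}}{7-8\beta},\qquad(S_I\psi)(x)=\frac1{32}+\beta\,\psi\Big(\frac{x-b(I)}\eta\Big).$$

To a finite sequence $W$ of blocks we attach a list $\Psi(W)$ of concave functions, recursively:

$$\begin{aligned}
\Psi(\varnothing)&=(\tfrac14,\ \rho,\ 0),\\
\Psi(I,W)&=(\tfrac14,\ \rho_0,\ x_{j_1},\dots,x_{j_k},\ h_I,\ S_I\Psi(W),\ \rho,\ 0).
\end{aligned} \tag{4.5}$$

Here $S_I$ acts on each entry of the inner list. All entries are $6$-Lipschitz, since $64/\sqrt d\le6$ and $\beta/\eta<1$.

Write $\Psi(W)=(\psi_0,\dots,\psi_J)$, and set

$$\gamma=\max(0,-\rho),\qquad\varphi_i=\min(\psi_0,\dots,\psi_i),\qquad a_i=\min(\tfrac14,\varphi_i+\gamma).$$

Our saddle function is

$$\Phi_W(u,y)=\sum_{i=0}^{J-1}\big[a_i(u)a_{i+1}(y)-a_{i+1}(u)a_i(y)\big]+\tfrac12\gamma(u)-\tfrac12\gamma(y). \tag{4.6}$$

The sum is the payoff of the game in which the larger number wins, when a player at $x$ puts mass $a_i(x)-a_{i+1}(x)$ on the number $i$.

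**Lemma 4.2.** (i) *Every entry of $\Psi(W)$ except the last is at least $\rho$ on $\mathbb R^d$.*

(ii) *The function $\Phi_W$ is convex–concave and $3$-Lipschitz in each variable, and $\Phi_W(u,y)=-\Phi_W(y,u)$.*

**Proof.** We prove (i) by induction. It is clear for $1/4$, $\rho_0$, $\rho$ and the coordinates. For $h_I$, it follows from $x_{j_0}\le1-\rho(x)$, $7-8\beta\ge6$ and $\rho\le1/64$.

Every entry of the inner list is at least $\min(\rho,0)$, and $S_I0=1/32\ge\rho$. It remains to consider $S_I\rho$. Each affine piece $\pi$ of $\rho$ satisfies $\pi(0)\ge0$ and $\pi(b(I))\le1$. Thus

$$\pi\Big(\frac{x-b(I)}\eta\Big)=\pi(0)+\frac{\pi(x)-\pi(b(I))}\eta\ge\frac{\rho(x)-1}\eta.$$

Consequently $S_I\rho\ge(1+\rho)/64\ge\rho$.

For (ii), part (i) gives $\varphi_J=-\gamma$, so $\frac14=a_0\ge\dots\ge a_J=0$. Fix $u$, and put $\omega_i=a_{i-1}(u)-a_{i+1}(u)$ for $1\le i<J$. These weights are nonnegative and their sum is at most $1/2$. Up to a constant,

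$$\Phi_W(u,\cdot)=\sum_i\omega_i\min(\tfrac14-\gamma,\varphi_i)+\Big(\tfrac12-\sum_i\omega_i\Big)(-\gamma).$$

This is a nonnegative combination, of total weight $1/2$, of concave $6$-Lipschitz functions. Antisymmetry is immediate from (4.6), and gives the assertions in $u$. □

The next lemma shows that one index suffices to answer a call. For $W=(I_1,\dots,I_E)$, define the local coordinates of a point $x$ by

$$x^{(1)}=x,\qquad x^{(t+1)}=(x^{(t)}-b(I_t))/\eta.$$

**Lemma 4.3.** *Suppose that the $l$th index of $I_t$ is the index of a smallest coordinate of $x^{(t)}$. Then both sections of $\Phi_W$ at $x$ are determined by $I_1,\dots,I_{t-1}$ and the first $l$ indices of $I_t$.*

**Proof.** Let $p$ be the position in $\Psi(W)$ of the entry belonging to this index. Let $q>p$ be the position of the copy of $\rho$ introduced with $I_t$ in (4.5). The entries up to position $p$, and those from position $q$ onward, depend only on the stated data.

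By Lemma 4.2(i), and because the maps $S_I$ preserve order, the entries in between are at least $\psi_q$. Hence $\varphi_q=\min(\varphi_p,\psi_q)$. The functions $a_i$ with $i\le p$ or $i\ge q$ therefore depend only on the stated data.

At $x^{(t)}$, the minimum of $\rho_0$ and the selected coordinate equals $\rho$. Thus $\varphi_p(x)\le\psi_q(x)$, and $a_p(x)=\dots=a_q(x)$. The remaining terms of $\Phi_W(u,x)$ telescope:

$$\sum_{i=p}^{q-1}\big[a_i(u)a_{i+1}(x)-a_{i+1}(u)a_i(x)\big]=a_p(x)\,[a_p(u)-a_q(u)].$$

This proves the claim for $\Phi_W(\cdot,x)$, and antisymmetry gives the other section. □

The outer levels must also exert no force on the inner problem, whose amplitude is much smaller. The slope of $h_I$ was chosen for this purpose.

**Lemma 4.4.** *We have $b(I)+\eta K\subset K$, and no point of $b(I)+\eta K$ has a smallest coordinate with index in $I$. Moreover,*

$$\Phi_{(I,W)}(b(I)+\eta u',\,b(I)+\eta y')=\beta^2\,\Phi_W(u',y')\qquad\forall u',y'\in K. \tag{4.7}$$

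**Proof.** Let $x=b(I)+\eta x'$ with $x'\in K$. Then $x_{j_0}\in[0,\eta]$ is a smallest coordinate, while the coordinates indexed by $I$ are at least $1/2$. Also $\max_jx_j\le\frac12+\eta$ and $\bar x\le k/(2d)+2\eta\le3/256$. Hence $\rho_0(x)\ge1/4$ and $\rho(x)=x_{j_0}\ge0$. This proves the first two assertions, and shows that $\gamma(x)=0$.

Let $a_0',\dots,a_{J'}'$ be the functions attached to $W$. Apart from repetitions of its first term, the sequence $a_i(x)$ is

$$\tfrac14,\quad h_I(x),\quad\tfrac1{32}+\beta a_0'(x'),\ \dots,\ \tfrac1{32}+\beta a_{J'}'(x'),\quad x_{j_0},\quad0.$$

Here $a_0'=1/4$ and $a_{J'}'=0$. With $u=b(I)+\eta u'$ and $y=b(I)+\eta y'$, the two terms of (4.6) containing $h_I$ add up to

$$\big(\tfrac14-\tfrac1{32}-\tfrac\beta4\big)(h_I(y)-h_I(u))=-\tfrac1{32}(y_{j_0}-u_{j_0}).$$

The last two terms add up to $\frac1{32}(y_{j_0}-u_{j_0})$, so these contributions cancel.

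The inner terms give $\beta^2\Phi_W(u',y')$, together with $\beta/32$ times the difference of two telescoping sums. Both sums equal $a_{J'}'-a_0'=-1/4$, so (4.7) follows. □

We are now in a position to determine the optimal rate. Let $\mathcal E_N$ be the infimum, over deterministic decomposition methods, of the worst-case gap after $N$ calls under Assumption A.

**Theorem 4.2.** *For all $n,m,N\ge1$, with $d=\min(n,m)$,*

$$\frac{c\,GR}{\sqrt{\min(N,d)}}\,e^{-CN/d}\ \le\ \mathcal E_N\ \le\ \frac{C\,GR}{\sqrt{\min(N,d)}}\,e^{-cN/d}. \tag{4.8}$$

**Proof.** For $N\ge24d$, the upper bound is Proposition 3.2. For smaller $N$ it follows from Proposition 3.1(i) and the trivial bound $\operatorname{gap}(0,0)\le2GR$.

For the lower bound we use functions of the first $d$ coordinates of each variable. Suppose first that $d\ge128$. By scaling, take $G=3$ and $R=\sqrt d/8$, so that $K\subset B_R$.

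Run the method and build $W$ one index at a time. When a call names $x$ and block $t$ is being filled, append the index of a smallest coordinate of $x^{(t)}$. By Lemma 4.3, this determines an answer that is valid for every completion of $W$. After $N$ calls, append indices in the same way for $u^N$ and $y^N$. Complete $W$ to $E=\lceil(N+2)/k\rceil$ blocks.

Let $K_t=\{x:x^{(t+1)}\in K\}$. By Lemma 4.4, these are nested subsets of $K$, and a point that supplied an index to block $t$ is not in $K_t$. Hence $u^N,y^N\notin K_E$. Repeated use of (4.7) gives

$$\Phi_W(u,y)=\tfrac14\beta^{2E}\big[\rho(y^{(E+1)})-\rho(u^{(E+1)})\big]\qquad\forall u,y\in K_E.$$

Let $z\in K_E$ be the point for which every coordinate of $z^{(E+1)}$ is $1/128$. The convex function $\Phi_W(\cdot,z)$ vanishes at $z$ and equals $\beta^{2E}/512$ on the boundary of $K_E$. It is therefore at least that large outside $K_E$. By antisymmetry,

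$$\operatorname{gap}(u^N,y^N)\ge\Phi_W(u^N,z)+\Phi_W(y^N,z)\ge\beta^{2E}/256.$$

Since $E\le5+256N/d$, we obtain $\mathcal E_N\ge cGRd^{-1/2}e^{-CN/d}$. If $N<d$, apply this bound using only $\max(128,N)$ coordinates. This proves (4.8) for $d\ge128$.

Finally, let $d<128$. Use the functions of Theorem 4.1 with $M=3$ and $\kappa=6$. They equal $\frac12(\|u\|^2-\|y\|^2)$ when $\|w\|\ge R/2$. Add the known function

$$-\tfrac12(\|u\|-R)_+^2+\tfrac12(\|y\|-R)_+^2.$$

The result is convex–concave, $3R$-Lipschitz in each variable, and unchanged on $B_R\times B_R$. Its sections carry the same information as before, and its gap is at least $\frac14\|w^N-w^*\|^2$. After multiplication by $G/(3R)$, (4.1) gives $\mathcal E_N\ge cGRe^{-CN}$. This is the required bound for $d<128$. □

## 5. Comparison with other results and consequences

### 5.1. Comparison with other lower bounds

By Theorem 4.2, when $\varepsilon\le c/\sqrt d$, the number of calls that a deterministic method needs to guarantee a gap of $\varepsilon GR$ is of order

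$$d\,\log\frac1{\varepsilon\sqrt d}.$$

With subgradients in place of sections, the complexity at high accuracy is of order $\max(n,m)\log(1/\varepsilon)$ [7]. In that range, unlimited work on the subproblems replaces the larger dimension by the smaller one. When $n=m$ it saves at most a constant factor. This applies to every deterministic scheme built from best responses or partial proximal steps, however elaborate its master problem.

The bounds of Ouyang and Xu [8] and of Zhang, Hong and Zhang [15] use dimensions that grow with the number of iterations. So do the bounds of Woodworth and Srebro [14] for sums with proximal oracles. They therefore leave the asymptotic rate on a fixed finite-dimensional problem undetermined. Luo, Rodomanov and Stich [4] obtain optimal communication bounds for gradient-span methods from bilinear instances. In Theorem 4.1, by contrast, one function in a prescribed dimension serves for all $N$, and no span condition is imposed.

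### 5.2. Consequences for the PCPM

Under Assumption B, joint proximal steps with $\lambda_k\to\infty$ converge superlinearly [10]. For $\kappa\ge6$, Theorem 4.1 shows that every decomposition method has a problem in the same class on which, with probability at least $1/2$,

$$\liminf_{N\to\infty}\|w^N-w^*\|^{1/N}\ge\exp\Big(-\frac{C\log(2\nu)}\nu\Big).$$

For general saddle functions, the loss noted in [2, Remark 4.1] is thus caused by decomposition itself.

If $d\ge\kappa\ge6$, Proposition 3.1(ii) shows that the PCPM with a constant step has the best exponent up to a factor $C\log\kappa$. If $d<\kappa$, Algorithm II has the best exponent up to a factor $C\log(2d)$. The hard function is infinitely differentiable away from its saddle point, but its Hessian need not be continuous there. This is consistent with the superlinear convergence of Newton-type methods under stronger smoothness assumptions.

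Two questions remain open: whether the logarithm in Theorem 4.1 can be removed, and whether the lower bound in (4.8) holds for randomized methods.
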